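# Maximizing Truth Learning is NP-hard on Trees and, for Bayesian Agents, Hard to Approximate at Treewidth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a directed network guess a binary ground truth one at a time, each using a private signal and the earlier guesses of its in-neighbors. Úradník, Wang and Gao showed that choosing the best decision ordering is NP-hard, and asked on which classes of networks it is easy. We study this question for a uniform prior and any fixed rational signal accuracy $p\in(\frac12,1)$, with Bayesian ties broken by fair coins as in their model.

We show that the problem is NP-hard even when the underlying graph is a tree (of unbounded degree), for both Bayesian agents and majority vote. For Bayesian agents on networks of treewidth two and maximum degree six, it is NP-hard to approximate the learning rate within some constant, and the expected number of mistakes within a polynomial factor. Neither the treewidth nor the decision rule can be improved in this statement. We give approximation schemes for Bayesian agents on all trees, and for majority vote on all networks of bounded treewidth and bounded degree.

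## 1 Introduction

When people decide one after another while watching their acquaintances, the order in which they speak affects how many end up right. Early speakers have little to go on. Late speakers may rationally discard what they know and imitate others, which is known as herding [1, 3]. An organizer who can choose the order therefore faces an optimization problem.

Úradník, Wang and Gao [13] proved that this problem is NP-hard on general directed networks, for Bayesian agents and for majority vote, using a signal accuracy $p$ that depends on the instance. For Bayesian agents and fixed $p>\sqrt{7/8}$, they also ruled out approximation within some constant. Their networks encode arbitrary 3-CNF formulas, and they proposed looking for network classes on which the problem becomes easy. Trees and networks of small treewidth are the first candidates.

**Our Model.** We use the model of [13]. The prior is uniform, and $p\in(\frac12,1)$ is an arbitrary rational constant. A network may have both one-way and two-way links. The words *tree*, *degree* and *treewidth* refer to its underlying simple undirected graph. We measure an ordering of the $n$ agents by its learning rate, the expected fraction of correct agents, or by its expected number of mistakes.

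**Our Results.** We prove two lower bounds, and two upper bounds which show where the hardness of approximation stops.

1. Exact optimization is NP-hard on trees under both rules, and the decision problem on trees is NP-complete under majority vote (Theorem 3.1). The trees in this reduction have unbounded degree.
2. For Bayesian agents on networks of treewidth two and maximum degree six, it is NP-hard to approximate the learning rate within some additive constant. It is also NP-hard to approximate the number of mistakes within a factor $n^{\beta}$, for some $\beta=\beta(p)>0$ (Theorem 4.1). Such networks are planar.
3. For Bayesian agents on trees, the learning rate has a polynomial-time approximation scheme (PTAS). On trees of bounded degree, both objectives have a fully polynomial scheme (FPTAS) (Theorem 5.1).
4. For majority vote, both objectives have an FPTAS on networks of bounded treewidth and bounded degree (Theorem 5.2).

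For any fixed degree bound $\Delta\ge6$, minimizing the number of mistakes thus behaves as follows.

| | Trees | Treewidth at most $k$, for fixed $k\ge2$ |
|---|---|---|
| Majority vote | FPTAS | FPTAS |
| Bayesian | FPTAS | NP-hard within $n^\beta$ |

The two rules separate because a Bayesian agent changes its strategy when one likelihood ratio passes another, however slightly. The change hardly affects that agent's accuracy. It does affect the correlation between the agent and its neighbors, and a later observer can gain a constant from this. The main difficulty is that an ordering can switch off arcs anywhere in the network, so the comparison must resist such tampering.

**Related Literature.** Lu, Chong, Lu and Gao [11] gave conditions under which some ordering lets almost all agents learn. We use their observation that Bayesian agents pass accuracy along paths without loss. The closest work is [13], from which we adapt the variable cell. We know of no earlier hardness result or approximation scheme for this ordering problem on trees or at bounded treewidth.

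Guo, Xiong and Gao [7] exhibit a network with a prescribed ordering in which learning fails once $p$ crosses a threshold, because agents switch to copying. Our comparator uses the same kind of switch, but at fixed $p$ and with guarantees under every ordering. Threshold gadgets also appear in the proof by Hązła, Jadbabaie, Mossel and Rahimian [8] that computing an agent's action in repeated opinion exchange is PSPACE-hard.

For MAP inference in Bayesian networks, de Campos [6] proved hardness on trees and gave an FPTAS for bounded treewidth and bounded domains. Mauá, de Campos and Zaffalon [12] gave a similar scheme for influence diagrams. Theorem 5.2 adapts their method of trimming tables, while Theorem 4.1 shows that no such scheme exists for Bayesian agents unless P = NP. Small gadgets that realize numbers to exponential precision are familiar from the complexity of partition functions [2]. Recursive majority on trees, which we use for amplification, is analyzed in [9].

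## 2 Problem Statement

A network is a directed graph $G=(V,E)$ with $n=|V|$. The ground truth $\theta$ is uniform on $\{0,1\}$. A *signal of accuracy $b$* is a bit that equals $\theta$ with probability $b$ in each of the two states. *Independent* always means independent conditionally on $\theta$. Each agent $v$ has an independent private signal $s_v$ of accuracy $p$.

Under an ordering $\sigma$, an arc $u\to v$ is *active* if $u$ precedes $v$. In that case $v$ *observes* the action $a_u$, which we call an *input* of $v$.

Under the Bayesian rule $\mu^B$, an agent who knows $G$ and $\sigma$ announces the more probable state, tossing a fair coin in a tie. Under the majority rule $\mu^M$, it announces the majority of its inputs and its private signal, following the latter in a tie. Both rules treat the states symmetrically, so $a_v$ is itself a signal. We denote its accuracy by $\operatorname{acc}(v)$.

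**Definition 2.1 (Objectives).** The *learning rate* (LR) and the *number of mistakes* of $\sigma$ are
$$\overline{\mathcal L}(\sigma)=\frac1n\sum_{v}\operatorname{acc}(v),\qquad \mathcal M(\sigma)=\sum_v\bigl(1-\operatorname{acc}(v)\bigr).$$
Their optimal values are $\overline{\mathcal L}^*$ and $\mathcal M^*$.

**Definition 2.2 (Network Learning [13]).** Given $G$ and a rational $\varepsilon\in(0,1)$, decide whether $\overline{\mathcal L}^*\ge1-\varepsilon$.

Throughout, $p\in(\frac12,1)$ is a fixed rational, and all constants may depend on it. We write
$$r=1-p,\qquad c=pr,\qquad R=p/r,\qquad \operatorname{od}(b)=b/(1-b).$$
For $b_1,\dots,b_d\in[\frac12,1]$, let $B(b_1,\dots,b_d)$ be the accuracy of the best guess based on independent signals with these accuracies.

**Lemma 2.3.** The function $B$ is nondecreasing and 1-Lipschitz in each argument, and is at least each argument. Moreover, let $\Lambda$ be the likelihood ratio of all signals except the first.

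1. If $1/\operatorname{od}(b_1)<\Lambda<\operatorname{od}(b_1)$ has positive probability, then lowering $b_1$ strictly lowers $B$.
2. If it has probability zero, then removing the first signal does not change $B$.

*Proof.* Let $\pi\ge\frac12$ be the posterior probability of the likelier state given the other signals. Conditionally on those signals, the best accuracy is
$$\pi b_1+\max\{\pi(1-b_1),(1-\pi)b_1\}=\max\{\pi,b_1\}.$$
Hence $B=\mathbb E\max\{\pi,b_1\}$, which gives all the claims. ∎

**Lemma 2.4 (Monotonicity on trees).** Let $G$ be a tree, and suppose every arc active under $\sigma$ is active under $\sigma'$. Then each agent's accuracy under $\sigma$, with either rule, is at most its Bayesian accuracy under $\sigma'$.

*Proof.* The inputs of $v$ are determined in different components of $G-v$. They are therefore independent of each other and of $s_v$. So $\operatorname{acc}(v)\le B(p,(\operatorname{acc}(u))_{u\text{ observed}})$, with equality for the Bayesian rule. Apply Lemma 2.3 and induction along $\sigma'$. ∎

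Both reductions start from the NP-complete problem Partition [10]. An instance consists of positive integers $w_1,\dots,w_N$ with even sum $2W$, where $N\ge2$. It is *solvable* if $w\cdot z=W$ for some $z\in\{0,1\}^N$.

## 3 Proof of NP-hardness on Trees

**Theorem 3.1.** For every fixed rational $p\in(\frac12,1)$, Network Learning on directed networks whose underlying graph is a tree is NP-hard for $\mu^B$ and NP-complete for $\mu^M$.

### 3.1 Proof Idea

Each number $w_i$ gets a two-way link whose direction encodes $z_i$. A gadget turns this choice into a tiny change of accuracy, nearly proportional to $w_i$. One agent observes all these gadgets, and the second-order term of its error probability produces $(w\cdot z)^2$. Mirror copies of the gadgets cancel the first-order terms, leaving $(w\cdot z-W)^2$.

### 3.2 Gadget Learning Rates

It is convenient to replace accuracy by *discord*,
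$$t(v)=p-(2p-1)\operatorname{acc}(v).$$
This is the probability that $a_v$ differs from a fresh private signal, so lower discord is better. A *source*, meaning an agent with no in-neighbors, has discord $2c$. Under either rule, so does an agent with a single input of accuracy $p$.

**Lemma 3.2.** An agent with exactly two inputs, independent and of discords $t,t'\le2c$, has discord $c+tt'$ under $\mu^M$ and $\min\{t,t',c+tt'\}$ under $\mu^B$.

*Proof.* With input accuracies $b,b'$, the majority is correct with probability $p(b+b')-(2p-1)bb'$. Substitution gives $c+tt'$. The Bayesian rule on three independent signals is a weighted vote. Its accuracy is thus that of the majority or that of the best single signal, whichever is larger. ∎

We call such an agent *balanced* if $c+tt'\le\min\{t,t'\}$. The two rules then give the same accuracy.

A *cherry* is an agent observing two sources of its own. It has accuracy $b_\infty=3p^2-2p^3$ and discord $\tau_0=c+4c^2$. Its odds
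$$\Omega=\operatorname{od}(b_\infty)=R^2\,\frac{1+2r}{1+2p}$$
satisfy $R<\Omega<R^2$.

Let $f(t)=c/(1-t)$ be the fixed point of $x\mapsto c+tx$. Discord $t$ corresponds to odds $(p-t)/(t-r)$, and substituting $f(t)$ multiplies these odds by $R$. Define $\tau_{j+1}=f(\tau_j)$. Then $\tau_j$ corresponds to odds $\Omega R^j$, and
$$r<\tau_3<\tau_2<\tau_1<\tau_0<2c<\tfrac12 .$$

A *chain* is a directed path $v_0\to v_1\to\dots\to v_m$ in which each $v_i$ with $i\ge1$ also has a *side input* of its own. We call $v_0$ the *start* and $v_m$ the *output*.

**Lemma 3.3 (Numerical gadgets).** There are constants $C\ge1$ and $\beta_0>0$ such that, given a rational *target* $\lambda$, the following chains can be built in polynomial time. Together with the trees supplying its side inputs, each has $O(\log^2(2/\lambda))$ agents. All arcs point towards the output. The statements assume that all arcs are active.

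1. *Attenuator*, for $0<\lambda\le2c-\tau_0$. Its start is supplied externally and is either *on* (discord $\tau_0$) or *off* (discord $2c$). In both cases the output discord lies in $(\tau_2,\tau_2+C\lambda^{\beta_0}]$. The off value exceeds the on value by a *gap* $g>0$ with $(1-C\lambda^{\beta_0})\lambda\le g\le\lambda$.
2. *Trimmer*, for $0<\lambda\le1$. It needs no external input, and its output discord is $\tau_2+D$ with $\lambda/C\le D\le\lambda$.

Apart from the external start, every agent is a source or is balanced.

*Proof Idea.* Chains of cherries have discords that approach $\tau_1$ geometrically. We use them as side inputs of a second chain. That chain multiplies a change in its starting discord by the product of its side discords, and a greedy choice tunes this product. The full proof is in Appendix A.

### 3.3 Graph Construction

**Definition 3.4 (Cell).** Cell $i$ consists of two agents $x_i$ and $\neg x_i$ with arcs in both directions. Each of them also has a source of its own as an in-neighbor.

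When the arcs from the two sources are active, the earlier of $x_i,\neg x_i$ is off and the later is on. We set $z_i=1$ if $x_i$ is the earlier one, and $z_i=0$ otherwise.

Let $\delta=2^{-L}$, where $L$ is a sufficiently large constant multiple of $N+\lceil\log_2W\rceil$. For $1\le i\le N$, let $A_i$ be the attenuator with target $2\delta w_i$, and let $A_{N+i}$ be the one with target $\delta(2W-w_i)$. Denote the gap of $A_j$ by $g_j$.

**Definition 3.5 (Partition tree).** Take $N$ cells and *hubs* $h_0,\dots,h_N$. Each hub has $2N$ in-neighbors, the $j$-th being the output of a separate copy of $A_j$. Each copy starts from a fresh cherry, with the following exceptions for $1\le i\le N$:

- The copy of $A_i$ at $h_0$ starts from $x_i$.
- The copy of $A_i$ at $h_i$ starts from $\neg x_i$.
- The copy of $A_{N+i}$ at $h_i$ starts from a fresh source.

This is a tree of polynomial size.

### 3.4 Optimal Ordering

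For $z\in\{0,1\}^N$, let $\sigma_z$ be an ordering that orients the cells according to $z$ and activates all one-way arcs. Put $\nu=(4\delta W)^{\beta_0}$.

**Lemma 3.6.** The two rules give the same accuracies under $\sigma_z$. For each rule, some $\sigma_z$ is optimal.

*Proof.* For agents other than hubs, the first claim follows from Lemmas 3.2 and 3.3. Each input of a hub has log-odds $\ln(\Omega R^2)+O(\nu)$. If the inputs split evenly, their total log-likelihood ratio is $O(N\nu)$, so the private signal decides. Otherwise their margin is at least two and outweighs the private signal. A Bayesian hub therefore follows the majority.

The active arcs of any ordering are contained in those of some $\sigma_z$. The second claim now follows from Lemma 2.4. ∎

Let $H(t_1,\dots,t_{2N})$ be the error probability of a majority hub as a function of its input discords. It is symmetric and affine in each variable, and its third derivatives are $O(1)$ on $[r,p]^{2N}$. Let $H_2$ be the common value of its mixed second derivatives at $(\tau_2,\dots,\tau_2)$.

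**Lemma 3.7.** We have $H_2\ge2^{-O(N)}$. For every $z$ there is an $\eta_z\in[-\frac12,\frac12]$ such that
$$\mathcal M(\sigma_z)-\mathcal M(\sigma_0)=H_2\delta^2\bigl(2(w\cdot z-W)^2-2W^2+\eta_z\bigr).$$

*Proof.* Fix two inputs, and let $X$ count the wrong votes among the other $2N-1$ votes, including the private signal. Then
$$(2p-1)^2H_2=\Pr[X=N-1]-\Pr[X=N].$$
A set of $N-1$ wrong votes can be enlarged by one vote in $N$ ways, each multiplying its probability by at most $1/R$. Every set of size $N$ arises $N$ times. Thus $\Pr[X=N]\le\Pr[X=N-1]/R$, which gives the bound on $H_2$.

Changing $z_i$ exchanges the accuracies of $x_i$ and its copy of $A_i$ with those of $\neg x_i$ and its copy. So only the hubs contribute to the difference of mistakes.

Let $\mathbf t$ be the vector of on values of $A_1,\dots,A_{2N}$. By Taylor's theorem, $h_0$ contributes
$$\sum_{i\le N}z_ig_i\,\partial_iH(\mathbf t)+\sum_{i<j\le N}z_iz_jg_ig_j\,\partial_{ij}H(\mathbf t')$$
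for an intermediate point $\mathbf t'$. Since $H$ is affine in each variable, $h_i$ contributes exactly
$$-z_ig_i\bigl(\partial_iH(\mathbf t)+g_{N+i}\,\partial_{i,N+i}H(\mathbf t)\bigr).$$
The first derivatives cancel. Every second derivative above is $H_2+O(N\nu)$, and every gap is within a factor $1+O(\nu)$ of its target. After division by $H_2\delta^2$, the total is
$$4\sum_{i<j}z_iz_jw_iw_j-2\sum_iz_iw_i(2W-w_i)+O(W^2N\nu/H_2).$$
The first two terms sum to $2(w\cdot z-W)^2-2W^2$. The choice of $L$ makes the last term at most $\frac12$ in absolute value. ∎

### 3.5 Picking the Threshold

Set
$$\varepsilon=\frac{\mathcal M(\sigma_0)+H_2\delta^2(1-2W^2)}{n}.$$
This lies in $(0,1)$, since $r\le\mathcal M(\sigma_0)\le rn$ and $\delta$ is small. By Lemmas 3.6 and 3.7, $\mathcal M^*\le\varepsilon n$ holds exactly when the Partition instance is solvable.

On a tree, the majority accuracies under a given ordering can be computed in polynomial time. For each agent in turn, compute the distribution of the number of correct inputs by convolution. All the probabilities are rationals with $O(n)$ bits. Hence $\varepsilon$ is computable in polynomial time, and for $\mu^M$ an ordering is an NP certificate. This proves Theorem 3.1. ∎

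## 4 Hardness of Approximation at Treewidth Two

**Theorem 4.1.** For every fixed rational $p\in(\frac12,1)$ there are constants $\varepsilon_0,\gamma_0,\beta>0$ with the following property. For the Bayesian rule on directed networks of treewidth at most two and maximum degree at most six, it is NP-hard

1. to distinguish $\overline{\mathcal L}^*\ge1-\varepsilon_0$ from $\overline{\mathcal L}^*\le1-\varepsilon_0-\gamma_0$, and
2. to approximate $\mathcal M^*$ within a factor $n^\beta$.

In the first problem the graph is the only input, since both $p$ and the thresholds are constants.

### 4.1 Proof Idea

Two chains add up the weights on the two sides of a partition. Each sum is stored in the low-order digits of an agent's accuracy. A *comparator* then tests this accuracy against a reference value and produces a constant gain if it is larger. Both tests can be passed only if the partition is exact.

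If a tree computed the reference, an ordering could cheat by switching off a deep arc and lowering the reference slightly. We instead compute it with a long cycle, where breaking the long path *raises* the reference.

### 4.2 The Comparator

**Definition 4.2 (Comparator).** For $k\ge1$, the comparator has an external *input* $u$, an *output* $o$, and the following arcs:

1. a path $d_0\to d_1\to\dots\to d_k$, together with $d_0\to e$, $d_k\to e$ and $e\to y_0$;
2. the arc $u\to v$, and two-way links $y_j\leftrightarrow v$ for $j=0,1,2$;
3. arcs to $o$ from each of $v,y_0,y_1,y_2,y_3$.

No other arc enters the comparator, and none of its agents has a directed path to $u$. An ordering is *canonical* if it activates all one-way arcs and puts $y_0,y_1,y_2$ before $v$.

Define the reference accuracy $b_k$ and the thresholds $\alpha_k,\alpha_\infty$ by
$$b_k=b_\infty-c(2p-1)2^{-k},\qquad \operatorname{od}(\alpha_k)=\operatorname{od}(b_k)R^3,\qquad \operatorname{od}(\alpha_\infty)=\Omega R^3 .$$
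Accuracy $\alpha_\infty$ has discord $\tau_3$. Accuracy $\alpha_k$ has discord $\tau_3+\rho_k$, obtained by applying $f$ three times to $\tau_0+c(2p-1)^22^{-k}$. Since $c\le f'\le1$ on $[0,\frac12]$, we have $\rho_k=\Theta(2^{-k})$.

**Lemma 4.3 (Comparator LR).** There are rational constants $\Psi^*\in(\alpha_\infty,1)$ and $\gamma\in(0,\Psi^*-\alpha_\infty]$, independent of $k$, such that the following hold under every ordering with $\operatorname{acc}(u)\le\alpha_\infty$.

1. $\operatorname{acc}(o)\le\Psi^*$.
2. If $\operatorname{acc}(u)<\alpha_k$, then $\operatorname{acc}(o)\le\Psi^*-\gamma$.
3. If $\operatorname{acc}(u)>\alpha_k$ and the ordering is canonical, then $\operatorname{acc}(o)\ge\Psi^*-O(2^{-k})$.

*Proof Idea.* In a canonical ordering, $y_0$ has accuracy $b_k$. Above the threshold, $v$ copies $u$. The $y_j$ are then independent of $v$, and $o$ gains by occasionally overruling $v$. Just below the threshold, $v$ already uses $y_0,y_1,y_2$, and $o$ can gain almost nothing more. Appendix B gives the full proof, covering all orderings.

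### 4.3 Graph Construction

**Lemma 4.4 (Adder).** Fix a constant $k_0$. From a Partition instance one can compute in polynomial time an integer $k\ge k_0$, polynomially bounded in the instance size, and a tree directed towards a root $u$, with $N$ external inputs and the following property.

Suppose that all its arcs are active and the external inputs are independent. Suppose input $i$ is off if $z_i=1$ and on if $z_i=0$. Then $\operatorname{acc}(u)<\alpha_\infty$, and
$$w\cdot z\le W\ \Rightarrow\ \operatorname{acc}(u)>\alpha_k,\qquad w\cdot z>W\ \Rightarrow\ \operatorname{acc}(u)<\alpha_k .$$

*Proof.* The adder is a chain of length $N+m$. Its start is a trimmer with target $\tau_1-\tau_2$. Its first $N$ side inputs are attenuators started from the external inputs, and the remaining $m$ are trimmers.

Write the discords along the chain as $t_i=\tau_3+E_i$ and the side discords as $\tau_2+D_i$. For balanced agents,
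$$E_i=\tau_2E_{i-1}+(\tau_3+E_{i-1})D_i. \tag{1}$$
Agent $i$ is balanced whenever $t_{i-1}\le\tau_1$ and $0<D_i\le E_{i-1}$. Indeed, the right side of (1) is then at most $E_{i-1}$, and the side discord exceeds $\tau_2\ge f(t_{i-1})$.

We have $t_0\le\tau_1$ and $E_0\ge\tau_2-\tau_3$. It therefore suffices to ensure $D_i\le E_{i-1}$ at each step. This also gives $E_i\ge\tau_2E_{i-1}>0$, and hence $\operatorname{acc}(u)<\alpha_\infty$.

*Adding the weights.* By (1), $t_N$ is a polynomial in the side discords. It has nonnegative coefficients and is affine in each variable. Let $\omega_i\in[r^N,1]$ be its $i$-th partial derivative at $(\tau_2,\dots,\tau_2)$.

Give attenuator $i$ the target $\delta w_i/\omega_i$, where $\delta=2^{-L}$ and $L$ is a large constant multiple of $N+\lceil\log_2W\rceil$. Put $\nu=(2\delta Wr^{-N})^{\beta_0}$. Then $D_i=O(\nu)$ is at most $\tau_2^NE_0$ for $i\le N$, so the first $N$ agents are balanced.

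Over the relevant range, each partial derivative is within a factor $1+O(N\nu)$ of $\omega_i$. Each gap is within a factor $1+O(\nu)$ of its target. By the mean value theorem,
$$\bigl|E_N(z)-E_N(0)-\delta\,w\cdot z\bigr|\le\delta/4 .$$
Let $Y_0=E_N(0)+\delta(W+\frac12)$. Then $Y_0\le2E_N(0)\le1$, and
$$E_N(z)\le Y_0-\delta/4\ \text{ if }w\cdot z\le W,\qquad E_N(z)\ge Y_0+\delta/4\ \text{ otherwise}. \tag{2}$$

*Moving $Y_0$ to a threshold.* Let $m$ be a large constant multiple of $L$, and take the largest $k$ with $\rho_k\ge2\tau_2^mY_0$. Then $k_0\le k=O(m)$, and $\rho_k\le C_1\tau_2^mY_0$ for a constant $C_1\ge2$.

We follow $Y_0$ through the remaining steps of (1), setting
$$Y_j=\tau_2Y_{j-1}+(\tau_3+Y_{j-1})D_{N+j},\qquad Z_j=\rho_k\tau_2^{-m}-Y_j\tau_2^{-j}.$$
Thus $Y_0\le Z_0\le C_1Y_0$. At step $N+j$, use the trimmer with target $\tau_2^jZ_{j-1}/(2C_1)$.

Suppose inductively that $0<Z_{j-1}\le Z_0$. The target is then at most $\tau_2^jE_N(0)\le E_{N+j-1}(z)$ for every $z$, so the new agent is balanced. The map in (1) is increasing, so $\tau_3+Y_{j-1}$ lies between the actual discords for $z=0$ and $z=(1,\dots,1)$. In particular it lies in $(r,\frac12)$. Consequently
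$$\frac{r}{2CC_1}Z_{j-1}\ \le\ Z_{j-1}-Z_j=(\tau_3+Y_{j-1})D_{N+j}\tau_2^{-j}\ \le\ \frac12Z_{j-1}.$$
This continues the induction and shows that $Z_j$ decays geometrically. Our choice of $m$ gives $0<Z_m<\delta/4$, that is,
$$\rho_k-\tau_2^m\delta/4<Y_m<\rho_k .$$

The last $m$ steps form an increasing affine map of slope at least $\tau_2^m$ that sends $Y_0$ to $Y_m$. By (2), $E_{N+m}(z)<\rho_k$ if $w\cdot z\le W$, and $E_{N+m}(z)>\rho_k$ otherwise.

Finally, $Z_j\ge2^{-j}Y_0$, so every target is at least $2^{-O(L)}$. The adder has polynomial size, and all numbers used are rationals of polynomial length. ∎

**Definition 4.5 (Block).** A *block* has $N$ cells and two copies of the adder. The left copy takes inputs $x_1,\dots,x_N$, and the right copy takes $\neg x_1,\dots,\neg x_N$. Each adder feeds its own comparator with parameter $k$. The two comparator outputs are the left and right *outputs* of the block. Let $n_0$ be the size of a block.

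**Definition 4.6 (Partition network).** The network $G_{J,T}$ contains $3^J$ disjoint blocks. Their left outputs are the leaves of a complete ternary tree of height $J$, directed towards its root. Their right outputs are the corresponding leaves of a mirror copy of this tree. From each root leaves a directed path of $T$ further agents, its *audience*.

**Lemma 4.7.** The network $G_{J,T}$ has treewidth at most two and maximum degree six.

*Proof.* Comparator outputs have degree six, the agents $v$ have degree five, and all other degrees are at most four.

Attaching a tree or a cycle by a single edge preserves treewidth at most two. We may therefore delete the reference cycles and all pendant trees. We show that the remainder is two-terminal series-parallel, which implies treewidth at most two.

In a block, the first $N$ steps of the two adders are the rails of a ladder. Its $i$-th rung is a path through cell $i$. Each new rung arises by extending both terminals by an edge and adding a path in parallel.

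On each side, the ladder continues in series with a path to $v$, followed by four parallel paths from $v$ to $o$. So a block is series-parallel between its outputs. Each level of the mirrored trees extends three such graphs at both terminals and composes them in parallel. ∎

### 4.4 Optimal Ordering & the Constant Gap

**Lemma 4.8.** Under every ordering, both outputs of each block have accuracy at most $\Psi^*$. If the instance is unsolvable, then under every ordering some output of each block has accuracy at most $\Psi^*-\gamma$. If it is solvable, some ordering that activates all one-way arcs gives all outputs accuracy at least $\Psi^*-O(2^{-k_0})$.

*Proof.* An ordering orients the cells of a block according to some $z$. The agents with a directed path to a given adder root induce a tree. By Lemma 2.4, the root's accuracy is at most its value with all one-way arcs active. That value is described by Lemma 4.4, with vector $z$ on the left and $\mathbf 1-z$ on the right.

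Both $w\cdot z$ and $w\cdot(\mathbf 1-z)$ are at most $W$ exactly when $w\cdot z=W$. Apply Lemma 4.3. In the solvable case, use a canonical ordering whose cells encode a solution. ∎

*Proof of Theorem 4.1(1).* Take $J=0$ and $T=\lceil10n_0/\gamma\rceil$. Choose $k_0$ so that the $O(2^{-k_0})$ term is at most $\gamma/10$.

An audience member's accuracy is at most that of its root, with equality if the path is active. At most a $\gamma/20$ fraction of the agents lie outside the audiences. Hence $\overline{\mathcal L}^*\ge\Psi^*-\gamma/5$ for solvable instances, and $\overline{\mathcal L}^*\le\Psi^*-2\gamma/5$ for unsolvable ones. Take $\gamma_0=\gamma/5$ and $\varepsilon_0=1-\Psi^*+\gamma/5$. ∎

### 4.5 Amplifying the Gap

*Proof of Theorem 4.1(2).* Let $\operatorname{Err}(x,y,y')=1-B(p,1-x,1-y,1-y')$. Define
$$\phi_0=1-\Psi^*,\qquad \phi_{j+1}=\operatorname{Err}(\phi_j,\phi_j,\phi_j),$$
$$\psi_0=\phi_0+\gamma,\qquad \psi_{j+1}=\operatorname{Err}(\psi_j,\psi_j,\phi_j).$$
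All these numbers lie in $(0,r)$.

Consider an unsolvable instance and any ordering. For every pair of mirror agents at height $j$, both have error at least $\phi_j$, and one has error at least $\psi_j$. For $j=0$ this is Lemma 4.8. For the inductive step, two of the three child pairs have their worse member on the same side. The children of an agent depend on disjoint sets of blocks, so they are independent and Lemma 2.3 applies.

*The ratio $x_j=\psi_j/\phi_j$ is unbounded.* Following the majority of three inputs is optimal whenever the product of the odds of any two is at least $R$ times the odds of the third. This holds for three equal errors below $r$. Thus $\phi_{j+1}=3\phi_j^2-2\phi_j^3$, and $\phi_j\to0$.

Two equally accurate inputs can cancel, leaving only the private signal. Lemma 2.3(1) and induction therefore give $x_j>1$.

If $x_j$ were bounded, majority would also be optimal for the errors $(\psi_j,\psi_j,\phi_j)$ for all large $j$. Then $\psi_{j+1}=\psi_j^2+2\psi_j\phi_j-2\psi_j^2\phi_j$, and eventually
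$$x_{j+1}-x_j=x_j(x_j-1)\frac{1-2\phi_j}{3-2\phi_j}\ge\frac{x_j-1}4 .$$
This contradicts boundedness.

*Separating the errors.* Let $\chi=r/4$. Fix a constant $j_0$ such that $\phi:=\phi_{j_0}\le(\chi/12)^2$ and $\chi\psi_{j_0}\ge12\phi$.

Consider the observation in which the first two inputs oppose both the third input and the private signal, together with its complement. These contribute $\min\{x^2(1-y)p,(1-x)^2yr\}$ to $\operatorname{Err}(x,x,y)$. Hence, for $x,y\le\frac12$,
$$\operatorname{Err}(x,x,y)\ge\chi\min\{x^2,y\}.$$
By induction on $i$,
$$\chi\phi_{j_0+i}\ge(\chi\phi)^{2^i},\qquad \chi\psi_{j_0+i}\ge(12\phi)^{2^i}.$$
The second induction uses $\chi(\chi\phi)^{2^i}\ge(\chi^2\phi)^{2^i}\ge(12\phi)^{2^{i+1}}$.

For a solvable instance, use the ordering of Lemma 4.8. By continuity, a large enough constant $k_0$ makes all errors at height $j_0$ at most $2\phi$. Since $\operatorname{Err}(x,x,x)\le3x^2$, all errors at height $j_0+i$ are at most $(6\phi)^{2^i}$.

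*Choosing the sizes.* Let $K=2^i$ be the least power of two with $2^K\ge n_0^4$. Take $J=j_0+i$ and $T=\lceil(6\phi)^{-K}\rceil$. Then $K=O(\log n_0)$ and $n=n_0^{O(1)}$. Only $O(K^2n_0)$ agents lie outside the audiences.

For solvable instances,
$$\mathcal M^*\le O(K^2n_0)+2T(6\phi)^K\le n_0^2$$
once $n_0$ is large, which we ensure by increasing $k_0$. For unsolvable instances,
$$\mathcal M^*\ge T(12\phi)^K\ge2^K\ge n_0^4 .$$
The ratio is at least $n_0^2$, which exceeds $n^\beta$ for a constant $\beta>0$. ∎

## 5 Approximating the Optimal LR

We now show that, unless P = NP, Theorem 4.1 extends neither to treewidth one nor to majority vote.

### 5.1 Bayesian Agents on Trees

**Theorem 5.1.** Fix a rational $p\in(\frac12,1)$. For Bayesian agents on a tree of maximum degree $\Delta$, and for $\eta\in(0,\frac12)$, an ordering with $\overline{\mathcal L}(\sigma)\ge\overline{\mathcal L}^*-2\eta$ can be found in time
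$$(n/\eta)^{O(1+\min\{\Delta,\,\log(1/\eta)\})}.$$

Since $\overline{\mathcal L}^*\ge p$, this is a PTAS for the learning rate. The first agent always errs with probability $r$, so $\mathcal M^*\ge r$. Taking $\eta=\varepsilon r/(2n)$ therefore gives $\mathcal M(\sigma)\le(1+\varepsilon)\mathcal M^*$. The running time is fully polynomial for bounded degree and quasi-polynomial on all trees.

*Proof.* By Hoeffding's inequality, $K=O(\log(1/\eta))$ independent signals of accuracy $p$ suffice for accuracy $1-\eta$. Let $\Gamma$ be the set of numbers $p+j\eta/n$ in $[p,1]$ with $j$ an integer.

A *plan* gives each agent $v$ a label $\lambda_v\in\Gamma$ and a set $S_v$ of at most $K$ in-neighbors. We require that no two agents belong to each other's sets, and that
$$\lambda_v\le B\bigl(p,(\lambda_u)_{u\in S_v}\bigr).$$
Every orientation of a tree is acyclic, so some ordering puts $S_v$ before $v$ for all $v$. Under it, $\operatorname{acc}(v)\ge\lambda_v$ by induction.

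Conversely, take an optimal ordering, and call an agent *crowded* if it has more than $K$ inputs. Let $S_v$ consist of any $K$ observed agents if $v$ is crowded, and of all observed agents otherwise. Going through the ordering, choose each label as large as possible. There are two cases.

- No crowded agent has an active path to $v$, including $v$ itself. By the Lipschitz property, each agent with an active path to $v$ contributes a rounding loss of at most $\eta/n$. Thus $\lambda_v\ge\operatorname{acc}(v)-\eta$.
- Some active path to $v$ contains a crowded agent. The last such agent has label at least $1-2\eta$, and labels do not decrease along the rest of the path.

So some plan has average label at least $\overline{\mathcal L}^*-2\eta$.

To find the best plan, let the state of $v$ consist of $\lambda_v$, $S_v$ and the labels of the members of $S_v$. There are $(n/\eta)^{O(1+\min\{\Delta,K\})}$ states. Each constraint involves one state or two adjacent states. Dynamic programming from the leaves therefore maximizes $\sum_v\lambda_v$ in the stated time. ∎

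### 5.2 Majority Vote at Bounded Treewidth

**Theorem 5.2.** Fix a rational $p\in(\frac12,1)$ and integers $k,\Delta$. For majority vote on networks of treewidth at most $k$ and degree at most $\Delta$, and for $\varepsilon\in(0,1)$, an ordering with $\mathcal M(\sigma)\le(1+\varepsilon)\mathcal M^*$ can be found in time polynomial in $n$ and $1/\varepsilon$. In particular, $\overline{\mathcal L}(\sigma)\ge\overline{\mathcal L}^*-\varepsilon$.

*Proof.* An ordering matters only through the acyclic orientation it induces on the underlying graph. Encode correct actions by $+1$ and wrong ones by $-1$.

Let $\Phi(a,m)$ be the probability that an agent takes action $a$ when its inputs sum to $m$. For $|m|\ge2$, it is the indicator of $am>0$. For $|m|\le1$, it is $p$ if $a=1$ and $r$ if $a=-1$. An action vector has probability $\prod_v\Phi(a_v,m_v)$, where $m_v$ is the sum of the inputs of $v$.

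Compute a nice tree decomposition of width at most $k$ with $n'=O(n)$ nodes [4; 5, Chapter 7]. Its root and leaves have empty bags. Every non-leaf node introduces a vertex, introduces an edge, forgets a vertex, or joins two children with equal bags. Each edge is introduced exactly once, before either endpoint is forgotten.

*Tables.* Consider a node with bag $U$, and let $F$ be the set of vertices forgotten in its subtree. A *partial solution* is an acyclic orientation of the edges introduced in that subtree. We record its reachability relation on $U$ and two tables $P,Q$, indexed by
$$(\mathbf a,\mathbf m)\in\{\pm1\}^U\times\{-\Delta,\dots,\Delta\}^U.$$

The entry $P(\mathbf a,\mathbf m)$ is the sum of $\prod_{v\in F}\Phi(a_v,m_v)$ over those extensions of $\mathbf a$ to $F$ for which the input sums on $U$, along the introduced edges, equal $\mathbf m$. The entry $Q(\mathbf a,\mathbf m)$ is the same sum, with each term multiplied by the number of wrong actions in $F$. At a leaf, $P=1$ and $Q=0$. At the root, the only entry of $Q$ is $\mathcal M(\sigma)$.

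Introducing a vertex or an oriented edge copies or shifts entries. Forgetting $v$ gives
$$P'=\sum_{a_v,m_v}\Phi(a_v,m_v)P,\qquad Q'=\sum_{a_v,m_v}\Phi(a_v,m_v)\bigl(Q+\mathbf 1_{\{a_v=-1\}}P\bigr).$$
A join gives $P=P_1*P_2$ and $Q=Q_1*P_2+P_1*Q_2$, where $*$ is convolution in $\mathbf m$ for fixed $\mathbf a$. All these operations are linear in each child's tables, with nonnegative coefficients. Acyclicity and the new reachability relation are determined by the children's relations and the direction of any new edge.

*Trimming.* Put $\delta=\varepsilon/(2n')$. Every nonzero entry lies in $[r^n,n2^n]$. Divide this range into $O(n/\delta)$ intervals with endpoint ratio at most $1+\delta$, and treat zero as a separate class.

At each node, form all acyclic extensions of the solutions kept at its children. Keep one solution for each combination of reachability relation and classes of entries. The number of entries is constant, so only polynomially many solutions are kept. Their entries are rationals with $O(n)$ bits.

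Consider a node whose subtree has $j$ nodes. By induction, every partial solution there has a kept counterpart with the same reachability relation and with entries at most $(1+\delta)^j$ times its own. The best solution kept at the root therefore has at most $(1+\delta)^{n'}\mathcal M^*\le(1+\varepsilon)\mathcal M^*$ mistakes. Output a topological ordering of it. ∎

## 6 Conclusion

Restricting the network to a tree does not make the optimal ordering easy to find, for either rule and any fixed rational signal accuracy. For approximation with Bayesian agents, the boundary lies between treewidth one and treewidth two. Majority vote has no such boundary on networks of bounded degree, since it has an FPTAS at every fixed treewidth.

### Future Work

Theorem 3.1 uses hubs of large degree, and we do not know the exact complexity on trees of bounded degree. Both reductions use one-way arcs, so the corresponding questions for undirected networks remain open. The reference cycle in Theorem 4.1 relies on fair-coin tie-breaking. Agents who follow their private signal in a tie would need a different reference. Finally, our exponent $\beta$ is small, and it would be interesting to know whether it can be made arbitrarily close to one at bounded treewidth.

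## A Full Proof of Lemma 3.3

Write $t_0,\dots,t_m$ for the discords along a chain and $\xi_1,\dots,\xi_m$ for its side discords.

**Lemma A.1.** Suppose $\tau_0\ge\xi_1\ge\dots\ge\xi_m>\tau_1$. Suppose also that either $t_0=\tau_0$, or $t_0=2c$ and $\xi_1=\tau_0$. Then every agent $v_i$ with $i\ge1$ is balanced, $t_i>\tau_2$, and
$$t_i-\tau_2=\tau_1(t_{i-1}-\tau_2)+(\xi_i-\tau_1)t_{i-1}. \tag{3}$$

*Proof.* Agent $i$ is balanced exactly when $t_{i-1}\ge f(\xi_i)$ and $\xi_i\ge f(t_{i-1})$.

For $i=1$, the first condition holds because $t_0\ge\tau_1\ge f(\xi_1)$. If $t_0=\tau_0$, the second is $\xi_1\ge\tau_1$. If $t_0=2c$, it follows from $c+2c\tau_0\le c+4c^2=\xi_1$.

If agent $i$ is balanced, then $t_i\le\xi_i\le\tau_0$ and
$$t_i=c+\xi_it_{i-1}\ge c+\xi_if(\xi_i)=f(\xi_i)>\tau_2 .$$
Hence $t_i\ge f(\xi_{i+1})$ and $f(t_i)\le\tau_1<\xi_{i+1}$, so agent $i+1$ is balanced. Equation (3) follows by subtracting $\tau_2=c+\tau_1\tau_2$. ∎

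Let $K_j$ be the chain of length $j\ge0$ whose start and side inputs are cherries. It has $4j+3$ agents. Lemma A.1 applies to it, so its output discord is
$$\kappa_j=\tau_1+(\tau_0-\tau_1)\tau_0^j .$$

**The attenuator.** Put $\ell_j=\ln(\kappa_j/\tau_1)$. This sequence decreases, and $\ell_j=O(\tau_0^j)$. Concavity of $\ln(1+x)$ gives $\ell_{j+1}\ge\tau_0\ell_j$.

Let $m$ be the least integer for which
$$Z_0:=\ln\frac{\lambda}{(2c-\tau_0)\tau_1^m}\ge2\ell_0 .$$
Then $1\le m=O(\log(2/\lambda))$ and $Z_0<2\ell_0+\ln(1/\tau_1)$.

For $i=1,\dots,m$, take the least $j$ with $\ell_j\le Z_{i-1}/2$. Use a copy of $K_j$ as the $i$-th side input, and put $Z_i=Z_{i-1}-\ell_j$. After exponentiation, each test is a comparison of rationals.

The first index chosen is $0$, and the indices never decrease. So Lemma A.1 applies to both possible starts. Since $Z_i\ge2^{-i}Z_0$, all indices are $O(m)$, and the total size is $O(m^2)$.

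If the chosen index $j$ is positive, then $\ell_j\ge\tau_0\ell_{j-1}>\tau_0Z_{i-1}/2$. If it is zero, then $\ell_0\ge(\ell_0/Z_0)Z_{i-1}$. Hence $Z_i\le\zeta Z_{i-1}$ for a constant $\zeta<1$, which we may take larger than $\tau_1$.

It follows that $Z_m=O(\zeta^m)$ and $\xi_i-\tau_1=O(\zeta^i)$. Iterating (3) gives $t_m-\tau_2=O(\zeta^m)$. The gap is
$$g=(2c-\tau_0)\prod_{i=1}^m\xi_i=\lambda e^{-Z_m}.$$
Finally, $\tau_1^m=O(\lambda)$ implies $\zeta^m=O(\lambda^{\beta_0})$ for $\beta_0=\ln\zeta/\ln\tau_1$. This proves part 1.

**The trimmer.** Take the least $m\ge0$ with $(\tau_0-\tau_2)\tau_1^m\le\lambda/2$, and the least $j$ with $\kappa_j-\tau_1\le\lambda/4$. Use a chain of length $m$ that starts from a cherry and has copies of $K_j$ as side inputs. By (3), $D=t_m-\tau_2$ satisfies
$$\min\{\tau_0-\tau_2,\ \tau_1\lambda/2\}\le(\tau_0-\tau_2)\tau_1^m\le D\le\frac\lambda2+\frac{\lambda/4}{1-\tau_1}\le\lambda .$$
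Both $m$ and $j$ are $O(\log(2/\lambda))$. This proves part 2. ∎

## B Full Proof of Lemma 4.3

### B.1 The Reference

**Lemma B.1.** Under every ordering, $\operatorname{acc}(e)\in\{p,b_k,b_\infty\}$. If all one-way arcs are active, then $\operatorname{acc}(e)=b_k$.

*Proof.* Every $d_i$ has accuracy $p$. If $e$ has at most one input, it also has accuracy $p$. If it has both inputs but some arc of the path is inactive, then $d_0$ and $d_k$ are independent, and $\operatorname{acc}(e)=b_\infty$.

Suppose all these arcs are active. Each $d_i$ with $i\ge1$ tosses a coin when its predecessor and its private signal disagree. Equivalently, it always copies one of the two, chosen by a fair coin. So with probability $2^{-k}$ the action of $d_0$ is copied all the way to $d_k$. Otherwise $d_k$ announces an independent private signal.

Each of the two ways for exactly one of $d_0,d_k$ to be right therefore has probability $x=c(1-2^{-k})$. When they disagree, $e$ follows its own signal. When they agree, their likelihood ratio is $(p-x)/(r-x)>R$, and $e$ follows them. Thus
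$$\operatorname{acc}(e)=p-x+2xp=b_k,$$
where we used $b_\infty=p+c(2p-1)$. ∎

For $k=1$, this recovers the accuracy of an "on" literal in the variable cell of [13].

### B.2 The Constants

Call the private signals of $y_1,y_2,y_3,v,o$ the five *spare* signals. Define
$$\Psi(\alpha,b)=B(\alpha,b,p,p,p,p,p),\qquad \Psi^*=\Psi(\alpha_\infty,b_\infty).$$

**Lemma B.2.** We have $\Psi^*=B(\alpha_\infty,b_\infty,p,p,p,p)$. Moreover, $\Psi(\alpha,b)<\Psi^*$ at every point of $[\frac12,\alpha_\infty]\times[\frac12,b_\infty]$ other than $(\alpha_\infty,b_\infty)$. In particular, $\Psi^*>\Psi(\alpha_\infty,\frac12)\ge\alpha_\infty$.

*Proof.* Consider signals of accuracies $\alpha_\infty$ and $b_\infty$, together with four signals of accuracy $p$. If the first two disagree, the likelihood ratio is an odd power of $R$. If they agree, the ratio in their favor is at least $\Omega^2R^3/R^4>R$. By Lemma 2.3(2), a fifth signal of accuracy $p$ adds nothing.

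Now take all seven signals. Without the first, the likelihood ratio can equal $\Omega/R$, which lies strictly between $1$ and $\operatorname{od}(\alpha_\infty)$. Without the second, it can equal $\Omega/R^2$, which lies strictly between $1/\Omega$ and $1$. Lemma 2.3(1) and monotonicity give the strict inequality. ∎

Fix a rational $\eta>0$ such that
$$\eta<b_\infty-p,\qquad \operatorname{od}(\alpha_\infty-\eta)>\Omega R^2,\qquad 4\eta\le\Psi^*-\alpha_\infty .$$
Define $\hat\alpha$ by $\operatorname{od}(\hat\alpha)=\Omega R^2$, and put
$$\gamma=\Psi^*-\max\Bigl\{\Psi(\alpha_\infty,\tfrac12),\ \Psi(\hat\alpha,b_\infty),\ \Psi(\alpha_\infty-\eta,b_\infty),\ \Psi(\alpha_\infty,b_\infty-\eta),\ \alpha_\infty+2\eta\Bigr\}.$$
By Lemma B.2, $0<\gamma\le\Psi^*-\alpha_\infty$.

### B.3 Canonical Orderings

Suppose the ordering is canonical and $\operatorname{acc}(u)>\alpha_k$. Then $y_0$ has accuracy $b_k$. The combined odds of $y_0,y_1,y_2$ and $s_v$ are at most $\operatorname{od}(b_k)R^3=\operatorname{od}(\alpha_k)$, so $v$ always copies $u$.

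The inputs of $o$ are therefore independent. By Lemmas 2.3 and B.2,
$$\operatorname{acc}(o)=B(\operatorname{acc}(u),b_k,p,p,p,p)\ge\Psi^*-(\alpha_\infty-\alpha_k)-(b_\infty-b_k)=\Psi^*-O(2^{-k}).$$
This proves part 3.

### B.4 Arbitrary Orderings

Let $\alpha=\operatorname{acc}(u)$ if $v$ observes $u$, and $\alpha=\frac12$ otherwise. We repeatedly use the following bound. If $a_o$ is a function of certain independent signals and of tie-breaking coins, then its accuracy is at most the value of $B$ on those signals.

**Case 1: $v$ precedes $y_0$.** Here $a_v$ is independent of $a_e$ and $s_{y_0}$.

*Case 1a: $\operatorname{od}(\operatorname{acc}(v))>\Omega R$.* Agent $y_0$ copies $v$, because $a_e$ and $s_{y_0}$ have combined odds at most $\Omega R$. So $a_o$ depends only on $a_u$, the spare signals and coins. Hence
$$\operatorname{acc}(o)\le\Psi(\alpha_\infty,\tfrac12)\le\Psi^*-\gamma.$$

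*Case 1b: $\operatorname{od}(\operatorname{acc}(v))\le\Omega R$.* Since $\alpha\le\operatorname{acc}(v)$, we have $\operatorname{od}(\alpha)\le\Omega R$. The action $a_o$ depends on $a_u$ (if observed), $s_{y_0}$, $a_e$, the spare signals and coins.

Raise the odds of the first signal to $\Omega R$, and condition on whether it agrees with $s_{y_0}$. This event is independent of $\theta$. Given the outcome, the pair acts as one signal of odds $\Omega R^2$ or $\Omega$. Hence
$$\operatorname{acc}(o)\le\Psi(\hat\alpha,b_\infty)\le\Psi^*-\gamma.$$

**Case 2: $y_0$ precedes $v$.** By Lemma B.1, $b:=\operatorname{acc}(y_0)$ lies in $\{p,b_k,b_\infty\}$. The actions $a_u,a_{y_0}$ and the spare signals are independent, so
$$\operatorname{acc}(o)\le\Psi(\alpha,b)\le\Psi^* .$$
Together with Case 1, this proves part 1.

For part 2, assume $\operatorname{acc}(u)<\alpha_k$. If $\alpha\le\alpha_\infty-\eta$ or $b\le b_\infty-\eta$, then $\Psi(\alpha,b)\le\Psi^*-\gamma$ and we are done. Otherwise $v$ observes $u$, $\operatorname{od}(\alpha)>\Omega R^2$, and $b\ge b_k$.

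*Case 2a: $y_1$ or $y_2$ comes after $v$.* By symmetry, say $y_1$ does. Apart from $a_u$, the information of $v$ has odds at most $\Omega R^2$. So $v$ copies $u$, and $y_1$ copies $v$. Neither $s_v$ nor $s_{y_1}$ affects $a_o$, and therefore
$$\operatorname{acc}(o)\le B(\alpha_\infty,b_\infty,p,p,p)=\alpha_\infty\le\Psi^*-\gamma .$$
The equality holds because the last four signals never outweigh the first.

*Case 2b: $y_0,y_1,y_2$ all precede $v$.* Now
$$\Omega R^2<\operatorname{od}(\alpha)<\operatorname{od}(b)R^3 .$$
So $v$ departs from $a_u$ exactly when $a_{y_0},a_{y_1},a_{y_2}$ and $s_v$ all contradict it. Any other pattern has odds at most $\Omega R$ against $a_u$.

Keep this rule for $v$ fixed, and replace the accuracies $\alpha,b$ by $\alpha_\infty,b_\infty$. The joint distribution of $\theta$ and the signals changes by at most $2\eta$ in total variation. The best accuracy available from $a_v,a_{y_0},\dots,a_{y_3},s_o$ therefore changes by at most $2\eta$.

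In the modified model, $v$ has accuracy exactly $\alpha_\infty$. Its departures from $a_u$ help as often as they hurt, since
$$(1-\alpha_\infty)b_\infty p^3=\alpha_\infty(1-b_\infty)r^3.$$
We next bound the likelihood ratio of $(a_v,a_{y_0},a_{y_1},a_{y_2})$ in favor of $\theta=a_v$.

- If all three $y_j$ contradict $v$, then $a_u=s_v=a_v$. The ratio is $\Omega R^3\cdot R/(\Omega R^2)=R^2$.
- If the three $y_j$ are not unanimous, then $a_u=a_v$, and nothing is revealed about $s_v$. Their odds against $v$ are at most $\max\{\Omega,R^2/\Omega\}=\Omega$. The ratio is at least $R^3$.
- If all three agree with $v$, then at least one of $a_u,s_v$ does too. The ratio is
$$\Omega R^2\cdot\frac{1-(1-\alpha_\infty)r}{1-\alpha_\infty p}\ge R^2 .$$

The remaining signals $a_{y_3}$ and $s_o$ have combined odds at most $R^2$. Copying $v$ is thus optimal in the modified model and gives accuracy $\alpha_\infty$. In the actual network,
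$$\operatorname{acc}(o)\le\alpha_\infty+2\eta\le\Psi^*-\gamma .$$
This covers all orderings and proves part 2. ∎
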